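# Worst-case total tardiness with several uncertainty budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum total tardiness of a fixed sequence of $n$ jobs, without release dates, when the jobs are split into groups that each have their own uncertainty budget. A greedy rule is optimal when all positive deviations are equal. We prove that three distinct but nearly equal deviations make the problem strongly $\mathcal{NP}$-hard. In contrast, the problem is solvable in quasi-polynomial time when the deviations are polynomially bounded integers and distinct ones differ by at least a fixed factor greater than one. When the positive deviations are powers of two, we obtain a running time of $n^{O(\log n)}$ and show that the order of this exponent is optimal under the Exponential Time Hypothesis.

*Keywords:* robust optimization, due date, budget uncertainty, matroid, quasi-polynomial time

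## 1. Introduction

A machine processes the jobs of $[n]=\{1,\dots,n\}$ in increasing order, from time 0 and without waiting. Job $i$ has a due date $d_i$ and takes time $\bar p_i$, or $\bar p_i+\hat p_i$ if it deviates, where $\hat p_i\ge 0$. The jobs are partitioned into groups $G_1,\dots,G_h$, which may be interleaved in the sequence. Given integer budgets $\Gamma_1,\dots,\Gamma_h\ge 0$, the set of deviating jobs must belong to

$$\Delta=\{A\subseteq[n] \mid |A\cap G_k|\le\Gamma_k \text{ for all } k\in[h]\}. \tag{1}$$

Let $s_i=d_i-\sum_{j\in[i]}\bar p_j$ be the *slack* of job $i$, and let $D_i(A)=\sum_{j\in A\cap[i]}\hat p_j$ be its *delay* in scenario $A$. We want to compute

$$\tau^*=\max_{A\in\Delta}\tau(A),\qquad\text{where}\quad \tau(A)=\sum_{i\in[n]}\big(D_i(A)-s_i\big)^+ . \tag{2}$$

We denote by $K$ the number of distinct positive deviations. For $0<\varepsilon\le1$, the deviations are *$\varepsilon$-separated* if $\hat p_i>\hat p_j$ implies $\hat p_i\ge(1+\varepsilon)\hat p_j$. The data are rational, and running times omit a factor polynomial in the input length.

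### 1.1. Motivation

With one group, (2) is the separation problem in exact algorithms for robust tardiness minimization [2]. It is also the problem solved when a local search evaluates a sequence. Pseudo-polynomial algorithms for problems of this type were given in [3]. Malheiros, Pessoa, Poss and Subramanian [1] then solved the case of one budget $\Gamma$ in $O(n^2\Gamma)$, even with release dates. A different model, with one budget on cumulative quantities, is analyzed in [4].

One budget is a coarse description when delays have several sources, such as suppliers or regions. Partitioned budgets have therefore been used for demands in vehicle routing [5] and for costs in combinatorial optimization [6]. The recursion of [1] extends to (1) by keeping one counter per group, but its size is then exponential in the number of interleaved groups. We ask whether this can be avoided. We know of no earlier result on this question.

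### 1.2. Contributions

The answer depends on the ratios between the deviations.

| Positive deviations | Complexity of (2) | Section |
|---|---|---|
| all equal | polynomial | 2 |
| three nearly equal values | strongly $\mathcal{NP}$-hard | 3 |
| $\varepsilon$-separated | $n^{O(K^2\varepsilon^{-2}\log^3 n)}$ | 4 |
| powers of a fixed rational $\rho>1$ | $n^{O(\log n)}$ | 5.1 |
| powers of two | no $n^{o(\log n)}$ algorithm under ETH | 5.2 |

Here ETH is the Exponential Time Hypothesis [7]. Both quasi-polynomial algorithms work when $\Delta$ is any matroid given by an independence oracle. Both hardness results use polynomially bounded integers, and groups of at most three jobs with budget one.

For fixed $\varepsilon$, polynomially bounded integer deviations that are $\varepsilon$-separated satisfy $K=O(\log n)$. Under ETH, this case is therefore neither polynomially solvable nor $\mathcal{NP}$-hard. We do not decide whether (2) is polynomial for every fixed finite set of deviations.

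Our arguments revolve around the number $\beta$ of tardy jobs that remain in the sequence, which is the third parameter of the value-function in [1]. Section 4 guesses coarse information on an optimum and deduces most decisions from it, as approximation schemes for dense problems do [8]. An exchange argument allows us to repeat this step until the solution is exact.

## 2. Optimizing over the tardy jobs

Given $T\subseteq[n]$, let $\beta_j=|T\cap\{j,\dots,n\}|$ and call $m_j=\hat p_j\beta_j$ the *weight* of job $j$. We write $m(A)$ and $s(T)$ for sums of weights and of slacks. Since $\sum_{i\in T}D_i(A)=m(A)$, every $A$ and $T$ satisfy

$$\tau(A)=m(A)-s(T)+\sum_{i\in T}\big(s_i-D_i(A)\big)^+ +\sum_{i\notin T}\big(D_i(A)-s_i\big)^+ . \tag{3}$$

We call the terms of the last two sums *corrections*. Define $V(T)=\max_{A\in\Delta}m(A)-s(T)$, which the greedy algorithm computes [9].

**Proposition 1.** *We have $\tau^*=\max_T V(T)$. If $T$ is a maximizer of largest cardinality and $A$ attains $V(T)$, then $\tau(A)=\tau^*$ and $T=\{i\mid D_i(A)\ge s_i\}$.*

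*Proof.* The corrections are nonnegative, and they vanish for the set $T_A=\{i\mid D_i(A)\ge s_i\}$. This gives the first claim. For the second, $\tau(A)\ge V(T)=\tau^*$, so all corrections vanish and $T\subseteq T_A$. As $V(T_A)\ge\tau(A)$, the choice of $T$ gives $T=T_A$. □

If all positive deviations are equal, their weights are nonincreasing along the sequence for every $T$. The greedy algorithm that scans these jobs in sequence order then solves (2).

Our reductions use three kinds of jobs.

- A *carrier* has a positive deviation and a slack larger than the sum of all deviations.
- A *forced job* has deviation 0 and slack $-1$.
- A *switch* has deviation 0 and a slack chosen by the reduction.

Carriers are grouped in pairs or triples with budget one, and all other jobs form singleton groups. Every set $T_A$ contains all forced jobs and no carrier, so only such sets $T$ need to be considered. Any slacks can be realized with nonnegative due dates by taking $\bar p_1$ large enough.

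**Remark 1.** *With release dates, the problem is hard even for unit deviations. Take a graph on $[N]$ without isolated vertices. For each vertex $u$, create a block with one job per incident edge, each with $\bar p=\hat p=1$ and release date $2Nu$. The last job of the block is due at $2Nu+2\deg(u)-1$, and the other due dates are large. The two jobs of an edge form a group with budget one. A block has a tardy job, late by one unit, exactly when all its jobs deviate. Hence, each of the four objectives of [1] has the independence number as its maximum.*

## 3. Nearly equal deviations

**Proposition 2.** *Problem (2) is strongly $\mathcal{NP}$-hard, even if $K=3$ and every group has at most two jobs and budget one.*

*Proof.* We reduce from maximum independent set in graphs on $[N]$ whose edges $uv$, $u<v$, all satisfy $v-u\in\{1,W-1,W\}$, for some $3\le W\le N$.

To see that this case is hard, start from a planar graph of maximum degree three, for which the problem is $\mathcal{NP}$-hard [10]. Draw it in polynomial time in a grid of polynomial size, with edges as internally disjoint paths [11]. Refine the grid by a factor of four, so that all paths have even length, and add the diagonals of direction $(-1,1)$. Lengthen each path by one with a detour through a triangle, placed in the middle of one of its original grid edges. Each edge is now subdivided an even number of times, and two subdivisions raise the independence number by one. Numbering the grid points row by row gives the required differences, with unused points as isolated vertices.

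Let $M=3N^2$. The sequence contains switches $1,\dots,2N$, followed by $M-2N$ forced jobs. Let $z_k\in\{0,1\}$ indicate whether switch $k$ is in $T$, and let $Z_k=\sum_{l\ge k}z_l$. We insert two families of pairs and compute their contributions to $V(T)$. Note that the slacks of the switches allow us to add any linear function of $z$ to $V(T)$.

*First family.* For an integer $\mu$ fixed below, switch $k$ receives $2\mu\lceil k/2\rceil$ pairs. Each has a carrier of deviation $M$ just before the switch and a carrier of deviation $M+1$ just after it. With $b=M-2N+Z_{k+1}\le M$, such a pair contributes

$$\max\{M(b+z_k),\,(M+1)b\}=(M+1)b+z_k(M-b),$$

which equals $-z_kZ_{k+1}$ up to an affine function of $z$. Moreover,

$$\sum_{k\in[2N]} 2\lceil k/2\rceil\, z_kZ_{k+1}=\sum_{u\in[N]}\big(Z_{2u-1}^2-Z_{2u-1}\big).$$

With a suitable linear term, the first family therefore contributes a constant plus

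$$-\mu\sum_{u\in[N]}\big(Z_{2u-1}-(N+1-u)\big)^2. \tag{4}$$

Expression (4) vanishes exactly when $z_{2u-1}+z_{2u}=1$ for all $u$. We then call $z$ *balanced* and write $y_u=z_{2u}$.

*Second family.* Consider an edge $uv$ with $\ell=v-u>0$. Set $e=1$ if $\ell=W-1$, and $e=0$ otherwise. The pair of this edge has a carrier of deviation $M+e$ between switches $2u-1$ and $2u$, and a carrier of deviation $M+e+\ell$ between switches $2v-1$ and $2v$. All positive deviations thus belong to $\{M,M+1,M+W\}$.

For balanced $z$, the two carriers have $\beta=M-N-u+y_u$ and $\beta=M-N-v+y_v$. The pair contributes a constant plus

$$\max\{\iota+(M+e)y_u,\ (M+e+\ell)y_v\},\qquad \iota=\ell(e+N+v).$$

Since $\ell\le\iota<M$, checking the four values of $(y_u,y_v)$ shows that this is an affine function of $y$ minus $c_{uv}y_uy_v$, where $c_{uv}=M+e+\ell-\iota\ge1$. With a second linear term, this family contributes, for balanced $z$, a constant plus

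$$\sum_{u}y_u-\sum_{uv}c_{uv}\,y_uy_v .$$

The maximum of this expression is the independence number.

For all $z$, balanced or not, the second family and its linear term are bounded in absolute value by a polynomial in $N$ that does not depend on $\mu$. A polynomially large $\mu$ therefore makes every maximizer balanced. The number of jobs and all data are polynomially bounded. □

## 4. Separated deviations

In this section, $\Delta$ is any matroid and the deviations are $\varepsilon$-separated. We show that an optimal set $T$ can be recovered from a short list of integers, and the algorithm tries all such lists.

Fix a maximizer $T$ of $V$ of largest cardinality, and assume $T\ne\emptyset$. Order the jobs of positive weight by nonincreasing weight, breaking ties by increasing index. Jobs of equal deviation then appear in sequence order. Let $Q_j$ be the set of jobs that precede $j$ in this order, and let $A$ be the greedy solution. Thus $j\in A$ if and only if $j\notin\operatorname{span}(Q_j)$, and $A\cap Q_j$ spans $Q_j$. We write $D_i$ for $D_i(A)$, so that $T=\{i\mid D_i\ge s_i\}$ by Proposition 1.

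Let $\eta=\varepsilon/4$, which satisfies $(1+\eta)^3<1+\varepsilon$. Split the jobs with $\beta_j>0$ into *windows*, the maximal intervals on which $\lfloor\log_{1+\eta}\beta_j\rfloor$ is constant. There are $O(\varepsilon^{-1}\log n)$ windows. The *height* $B$ of a window is its largest value of $\beta$, so its jobs satisfy $\beta_j>B/(1+\eta)\ge4B/5$.

For $0<\omega\le\eta$, an *$\omega$-estimate* is an integer vector $\tilde\beta$ with $\beta\le\tilde\beta\le(1+\omega)\beta$. Given one, let $\tilde m_j=\hat p_j\tilde\beta_j$. For each job $j$ of positive weight, define

$$\begin{aligned}Q_j^-&=\{l<j\mid \hat p_l=\hat p_j\}\cup\{l\mid \hat p_l\ne\hat p_j,\ \tilde m_l>(1+\omega)\tilde m_j\},\\ Q_j^+&=\{l<j\mid \hat p_l=\hat p_j\}\cup\{l\mid \hat p_l\ne\hat p_j,\ (1+\omega)\tilde m_l\ge\tilde m_j\}.\end{aligned}$$

Then $Q_j^-\subseteq Q_j\subseteq Q_j^+$. Call $j$ *doubtful* if it is spanned by $Q_j^+$ but not by $Q_j^-$. For every other job, the estimate determines whether it belongs to $A$.

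Call the elements of $Q_j^+\setminus Q_j^-$ the *partners* of $j$. A partner $l$ has $\hat p_l\neq\hat p_j$, and the ratio $m_l/m_j$ lies between $(1+\omega)^{-2}$ and $(1+\omega)^2$. Hence,

$$|m_l-m_j|\le3\omega m_j. \tag{5}$$

If $\hat p_l>\hat p_j$, then $\beta_l\le(1+\omega)^2\beta_j/(1+\varepsilon)<\beta_j/(1+\eta)$. Therefore,

$$\hat p_l\le\hat p_j/(1+\varepsilon)\quad\text{or}\quad l\text{ comes after the window of }j. \tag{6}$$

Exchanging doubtful jobs with their partners thus loses little weight but changes the delays substantially. As $A$ is optimal, few jobs can be close to the due dates that such a change would cross.

**Proposition 3.** *Let $X$ be a nonempty set of doubtful jobs of deviation $p$ in a window $I$ of height $B$, and let*

$$Y=\{i\in I\mid i\ge\max X,\ |D_i-s_i|\le\varepsilon p|X|/4\}.$$

*If $X\cap A=\emptyset$, then $|Y\setminus T|\le12\omega B/\varepsilon$. If $X\subseteq A$, then $|Y\cap T|\le12\omega B/\varepsilon$.*

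*Proof.* Starting from $A'=A$, we exchange each job of $X$ with one of its partners while keeping $A'$ independent.

Suppose $X\cap A=\emptyset$. Process $X$ by increasing index, maintaining that $A'\cap Q_j$ spans $Q_j$ for every unprocessed $j\in X$. The current job $j$ is spanned by $Q_j$, so it lies on a circuit contained in $(A'\cap Q_j)\cup\{j\}$. It is not spanned by $Q_j^-$, so this circuit contains some $l\in Q_j\setminus Q_j^-$. Replace $l$ by $j$. The circuit lies in $Q_{j'}$ for every later $j'\in X$, so the invariant is preserved.

Suppose instead $X\subseteq A$, and process $X$ by decreasing index. The current job $j$ is spanned by $Q_j^+$ but not by $A'\setminus\{j\}$. Hence, some $l\in Q_j^+$ is not spanned by $A'\setminus\{j\}$. This last set still contains $A\cap Q_j$, which spans $Q_j$. Thus $l\notin Q_j$, and $l$ is a partner. Replace $j$ by $l$.

In both cases, (5) gives $m(A)-m(A')\le3\omega pB|X|$. Since $\tau(A')\le\tau^*=m(A)-s(T)$, the corrections of $A'$ in (3) sum to at most $3\omega pB|X|$.

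Now let $i\in Y$. By (6), each exchange moves the delay of $i$ by at least $p-p/(1+\varepsilon)\ge\varepsilon p/2$, upward in the first case and downward in the second. Each job of $Y\setminus T$ in the first case, and each job of $Y\cap T$ in the second, therefore has a correction of at least $\varepsilon p|X|/4$. The bounds follow. □

**Proposition 4.** *Given the windows, their heights and an $\omega$-estimate, an $(\omega/2)$-estimate can be computed from $O(K^2\varepsilon^{-2}\log^2n)$ suitable integers of absolute value at most $n$. The time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* We treat each window $I$, of height $B$, separately. For $i\in I$ and a deviation $p$, let $u_p^{\rm in}(i)$ and $u_p^{\rm out}(i)$ count the doubtful jobs of deviation $p$ in $I\cap[i]$ that are inside and outside $A$, respectively. Set $U^{\rm in}(i)=\sum_p p\,u_p^{\rm in}(i)$ and $U^{\rm out}(i)=\sum_p p\,u_p^{\rm out}(i)$. Let $\zeta=\varepsilon/(8K)$. For each $p$, we supply

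- the number of jobs of $A$ with deviation $p$ that come before $I$;
- the first position at which $u_p^{\rm in}$ reaches each of $1,1+\zeta,(1+\zeta)^2,\dots$, and the same positions for $u_p^{\rm out}$.

This takes $O(K^2\varepsilon^{-1}\log n)$ integers.

The first item and the estimate determine $D_i-U^{\rm in}(i)$ and $D_i+U^{\rm out}(i)$ exactly. The second item then yields two intervals containing $D_i$, of lengths at most $\zeta U^{\rm in}(i)$ and $\zeta U^{\rm out}(i)$. Choose $\tilde D_i$ in their intersection, and predict that $T\cap I$ equals $\tilde T=\{i\in I\mid\tilde D_i\ge s_i\}$.

Consider a mispredicted job $i\in\tilde T\setminus T$. It satisfies $0<s_i-D_i\le\zeta U^{\rm out}(i)$. Choose $p$ with $p\,u_p^{\rm out}(i)\ge U^{\rm out}(i)/K$, and $r$ with $2^r\le u_p^{\rm out}(i)<2^{r+1}$. Let $X$ consist of the first $2^r$ doubtful jobs of deviation $p$ in $I\setminus A$. Then $i\ge\max X$ and

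$$s_i-D_i\le2\zeta Kp|X|=\varepsilon p|X|/4,$$

so $i$ is counted by Proposition 3 for this set $X$. A job of $(T\cap I)\setminus\tilde T$ satisfies $0\le D_i-s_i<\zeta U^{\rm in}(i)$ and is handled in the same way, with $X\subseteq A$. At most $2K(1+\log_2n)$ different sets $X$ arise. Hence, $O(K\varepsilon^{-1}\omega B\log n)$ jobs are mispredicted.

On $I$, the function $f(j)=\beta_j-|\tilde T\cap\{j,\dots,n\}|$ changes only after a mispredicted job, and then by one. Let $g=\lceil\omega B/5\rceil$ and cut $I$ after every $g$-th mispredicted job. This produces $O(K\varepsilon^{-1}\log n)$ pieces. We supply the first position of each piece and the value of $f$ there, which determines every $\beta_j$ to within $g-1$. Adding $g-1$ to these approximations gives values between $\beta_j$ and

$$\beta_j+2(g-1)\le\beta_j+2\omega B/5\le(1+\omega/2)\beta_j.$$

Summing over the $O(\varepsilon^{-1}\log n)$ windows proves the result. □

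**Proposition 5.** *If $\Delta$ is a matroid and the deviations are $\varepsilon$-separated, problem (2) can be solved in $n^{O(K^2\varepsilon^{-2}\log^3n)}$.*

*Proof.* The windows and their heights take $O(\varepsilon^{-1}\log n)$ integers to describe, and they give an $\eta$-estimate. After $O(\log n)$ applications of Proposition 4, we have $\omega<1/n$, so $\tilde\beta=\beta$ and $T$ is known. Thus $T$ is recovered from $O(K^2\varepsilon^{-2}\log^3n)$ integers of absolute value at most $n$.

Run this recovery on every such list, discarding those that do not produce a set. Evaluate $V$ on each set obtained and on $\emptyset$. By Proposition 1, the largest value is $\tau^*$, and the corresponding greedy solution is optimal. □

In particular, integer deviations bounded by a polylogarithmic function of $n$ always give a quasi-polynomial running time.

## 5. Geometric deviations

We now assume that each positive deviation has the form $\hat p_j=\rho^{k_j}$, where $k_j$ is an integer and $\rho>1$ is a fixed rational.

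### 5.1. Dynamic programming

Let $\Delta$ be a matroid with rank function $\operatorname{rk}$. For $y>0$, let $x(y)$ be the largest $j$ with $\beta_j>y$, or 0 if there is none. This step function lists the elements of $T$ from last to first, moving to the next one at each integer. The greedy algorithm gives

$$\max_{A\in\Delta}m(A)=\int_0^\infty\operatorname{rk}\{j\mid m_j>\lambda\}\,d\lambda=\int_0^\infty\operatorname{rk}\{j\mid\hat p_j>0,\ j\le x(\lambda/\hat p_j)\}\,d\lambda .$$

For $\lambda=\theta\rho^k$ with $\theta\in[1,\rho)$, the integrand evaluates $x$ only on $\theta\rho^{\mathbb Z}$. We therefore let the recursion run over $\theta$.

Let $L=\lceil\log_\rho n\rceil$ and define the state $\xi(\theta)=(x(\theta\rho^k))_{k=-1}^{L-1}$. We extend a state by $\xi_k=\xi_{-1}$ for $k<-1$ and $\xi_k=0$ for $k\ge L$, which agrees with $x(\theta\rho^k)$ when $1\le\theta<\rho$. Then

$$V(T)=\int_1^\rho H(\xi(\theta))\,d\theta-s(T),\qquad H(\xi)=\sum_{k\in\mathbb Z}\rho^k\operatorname{rk}\{j\mid\hat p_j>0,\ j\le\xi_{k-k_j}\}.$$

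The function $H$ can be evaluated in polynomial time, because its terms vanish for $k\ge L+\max_jk_j$ and form a geometric series for $k<\min_jk_j$.

Each integer of $[n]$ equals $\theta\rho^k$ for exactly one $\theta\in(1,\rho]$ and one $k\in\{-1,\dots,L-1\}$. Let $\theta_1<\dots<\theta_R=\rho$ be the values of $\theta$ that occur, so $R\le n$. Let $\theta_0=1$, $J_r=\{k\mid\theta_r\rho^k\in[n]\}$ and $s_0=0$.

Fix an initial state $\xi^0$, and set $F(0,\xi)=0$ if $\xi=\xi^0$ and $F(0,\xi)=-\infty$ otherwise. For $r\in[R]$, define

$$F(r,\xi')=\max_\xi\Big\{F(r-1,\xi)+(\theta_r-\theta_{r-1})H(\xi)-\sum_{k\in J_r}s_{\xi_k}\Big\}.$$

The maximum ranges over the states $\xi$ such that $\xi'_k=\xi_k$ for $k\notin J_r$, and either $\xi'_k<\xi_k$ or $\xi'_k=\xi_k=0$ for $k\in J_r$. A final state $\xi$ is *admissible* if $\xi_k=\xi^0_{k+1}$ for $-1\le k<L-1$ and $\xi_{L-1}=0$.

**Proposition 6.** *If $\Delta$ is a matroid and the positive deviations are integer powers of a fixed rational $\rho>1$, problem (2) can be solved in $n^{O(\log n)}$.*

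*Proof.* Along a sequence of states, coordinate $k$ describes a step function on $[\rho^k,\rho^{k+1}]$. Admissibility says that these functions join into one that ends at 0. While positive, this function strictly decreases at each integer of $[n]$, and it is constant elsewhere. Sequences with an admissible final state thus correspond exactly to the sets $T$.

Each element of $T$ is charged its slack once, when the function leaves it, so the sequence has value $V(T)$. Hence, $\tau^*$ is the maximum of $F(R,\xi)$ over all $\xi^0$ and admissible $\xi$. There are $(n+1)^{L+1}$ states, which gives the running time. □

### 5.2. A matching lower bound

Under ETH, 3-colorability of graphs with $N$ vertices cannot be decided in $2^{o(N)}$ [7]. We first rewrite this problem with the standard device of merging vertices into a few variables with large domains.

Let $k=\lceil\sqrt N\rceil$. After adding isolated vertices, split the graph into $k$ parts of $k$ vertices. With $q=3^k-1$, a variable $z_u\in\{0,\dots,q\}$ encodes the coloring of part $u$. For $i\in[q]$, let $y_{u,i}\in\{0,1\}$ indicate that $z_u\ge i$.

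By taking finite differences, minus the number of monochromatic edges is an affine function of $y$ plus an integer combination of products $y_{u,i}y_{v,j}$ with $u\ne v$. We remove the products by using

$$-yy'=(y\vee y')-y-y',\qquad yy'=\big(y\vee(1-y')\big)+y'-1 .$$

To express $1-y_{v,j}$, we add a variable $z_{\bar v}$, meant to equal $q-z_v$, and use $y_{\bar v,q+1-j}$. We enforce this equality with the term $-C(z_v+z_{\bar v}-q)^2$, where $C$ exceeds the range of the remaining terms. In this penalty, the squares are linear in $y$ and all products have negative coefficients, so the first identity applies.

We obtain $L=2k$ variables and a function

$$\Phi(z)=\pi_0+\sum_{u,i}\pi_{u,i}\,y_{u,i}+\sum_{(u,i,v,j)\in\mathcal C}(y_{u,i}\vee y_{v,j}) \tag{7}$$

whose maximum is 0 exactly when the graph is 3-colorable. The integer coefficients $\pi$ and the size of the multiset $\mathcal C$ are bounded by $2^{O(k)}$.

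**Proposition 7.** *Under ETH, problem (2) cannot be solved in $n^{o(\log n)}$. This holds even if all data are polynomially bounded integers, the positive deviations are powers of two, and every group has at most three jobs and budget one.*

*Proof.* We encode the maximization of (7). Let $P$ be a power of two fixed below.

*Blocks.* The sequence consists of blocks $1,\dots,L$ followed by $2q-1$ forced jobs. Let $c=c_u=8^{L+1-u}$. Block $u$ contains pairs $\{a_o,b_o\}$ and $\{a'_o,b'_o\}$ for $o\in[q]$. The carriers $a_o,a'_o$ have deviation $P$, and $b_o,b'_o$ have deviation $2P$. The reference scenario $A^0$ selects every $a_o$ and every $b'_o$. The block lists, in this order:

1. the carriers $a_q,\dots,a_1$;
2. for $i=1,\dots,q$, a *front batch* of $2c$ switches, whose slack is their delay in $A^0$ minus $(i-\frac12)P$;
3. all carriers $b_o$ and $a'_o$;
4. for $i=1,\dots,2q$, a *back batch* of $c$ switches, whose slack is their delay in $A^0$ plus $(i-\frac12)P$;
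5. the carriers $b'_q,\dots,b'_1$.

The set $T^0$ of jobs that are tardy in $A^0$ consists of the forced jobs and the front batches. We insert forced jobs, outside the stretch formed by items 2–4, so that $T^0$ gives

$$\beta_{a_o}=c(4q+4o-2),\qquad\beta_{b_o}=\beta_{a'_o}=2cq,\qquad\beta_{b'_o}=c\,(q+o-\tfrac12).$$

This is possible because these integers are nonincreasing along the block, the first switch has $\beta=4cq$, and all these values lie strictly between $cq$ and $8cq$.

*Optimal scenarios of the blocks.* As $\tau$ is nondecreasing, we may assume that $A$ selects one job from every pair. In block $u$, let $z=z_u$ be the number of selected jobs $b_o$, and let $w=w_u$ be the number of selected jobs $a'_o$. Let $t=t_u=\sum_{v<u}(z_v-w_v)$. Relative to $A^0$, the delay changes by $(t-z)P$ on the front batches and by $(t+z+w)P$ on the back batches.

We apply (3) with $T^0$. Replacing $a_o$ by $b_o$ loses weight $2Pc(2o-1)$, and replacing $b'_o$ by $a'_o$ loses weight $Pc(2o-1)$. The block thus loses at least $Pc(2z^2+w^2)$, with equality when the smallest indices $o$ are used.

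For an integer $e$, we have $\sum_{i\in[r]}(e-i+\frac12)^+\le e^2/2$, with equality if $0\le e\le r$. This bounds the corrections. Altogether, block $u$ contributes to $\tau(A)-\tau(A^0)$ at most

$$Pc\Big[(t-z)^2+\tfrac12(t+z+w)^2-2z^2-w^2\Big]=Pc_u\Big[2t_u^2-\tfrac12t_{u+1}^2\Big].$$

Since $t_1=0$ and $c_{u+1}=c_u/8$, summing over the blocks gives

$$\tau(A)-\tau(A^0)\le-\frac P4\sum_{u\in[L]}c_u\,t_{u+1}^2 .$$

Call $A$ *valid* if $z_u=w_u$ for all $u$. A scenario that is not valid has tardiness at most $\tau(A^0)-2P$. For every $z\in\{0,\dots,q\}^L$, the best valid scenario attains equality in all the bounds above and has tardiness $\tau(A^0)$.

In a valid scenario, front batch $i$ of block $u$ is tardy exactly when $y_{u,i}=0$, and $2z_u$ back batches are tardy. Each block therefore has $2cq$ tardy switches, as in $A^0$. It follows that the number of tardy jobs after front batch $i$ is

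$$2cq+2cz_u+2c\big(q-\max(i,z_u)\big)=2c_u\big(2q-(i-z_u)^+\big). \tag{8}$$

*Encoding $\Phi$.* Let $\kappa=2\cdot8^{L+1}$. For each $(u,i,v,j)\in\mathcal C$, we add a triple of carriers:

- one of deviation $8^u$, just after front batch $i$ of block $u$;
- one of deviation $8^v$, just after front batch $j$ of block $v$;
- one of deviation $\kappa$, just before the last $2q-1$ forced jobs.

We also add $\kappa\pi_{u,i}$ to the slack of one switch in front batch $i$ of block $u$.

Let $S$ be $n$ times the total deviation of the triples, plus $\kappa\sum_{u,i}|\pi_{u,i}|$. This number does not depend on $P$, and we take for $P$ the least power of two above $2S$. Before these additions, the delay of every switch differed from its slack by at least $P/2$. The additions therefore do not change which jobs are tardy, and they change $\tau$ by at most $S$. Hence, optimal scenarios of the form considered above remain valid.

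By (8), the best job of a triple contributes

$$\kappa\max\{2q-(i-z_u)^+,\ 2q-(j-z_v)^+,\ 2q-1\}=\kappa\big(2q-1+(y_{u,i}\vee y_{v,j})\big).$$

The modified slacks contribute $-\kappa\sum_{u,i}\pi_{u,i}(1-y_{u,i})$. Thus $\tau^*$ equals a known constant plus $\kappa\max_z\Phi(z)$.

The instance has $n=2^{\Theta(k)}$ jobs and integer data bounded by $2^{O(k)}$. An algorithm running in $n^{o(\log n)}$ would decide 3-colorability in $2^{o(k^2)}=2^{o(N)}$, contradicting ETH. □
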